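# MINIMAX LOWER BOUNDS FOR SIMULATING WORST-CASE EXPECTATIONS GIVEN TWO OR MORE DISCRETE MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether any estimator can beat direct Monte Carlo for the worst-case expectation of a cost in $[0,1]$, when one marginal is available only through $n$ samples and $k\ge2$ further marginals, each on $m$ points, are known. If the known marginals are within a factor of two of uniform and $n\ge m\log k\,(\log\log 8m)^{12}$, we show that the minimax error for the hardest cost has order $\sqrt{m\log k/n}$, and that direct Monte Carlo attains it. Thus the logarithmic saving in sample size that is possible for total variation distance can vanish as soon as there are two discrete marginals. We also give bounds for arbitrary and for countably supported marginals.

## 1 INTRODUCTION

This paper concerns the limits of simulation for bounding an expectation when only marginal distributions are specified. Let $X\in\mathbb R^d$ have a law $\mu$ that we can sample, and let $Y_1,\dots,Y_k$ have known laws $\nu_1,\dots,\nu_k$ on $[m]=\{1,\dots,m\}$. Write $\Pi(\mu,\nu_1,\dots,\nu_k)$ for the set of joint laws with these marginals. Given a cost $c$, the target is

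$$V(\mu)=\inf\{\mathbb E_\pi[c(X,Y_1,\dots,Y_k)]:\pi\in\Pi(\mu,\nu_1,\dots,\nu_k)\}.\tag{1}$$

For $k=1$ and fixed $m$, Blanchet, He, and Lam (2017) replace $\mu$ by the empirical law of $n$ samples, and prove a limit theorem at rate $n^{-1/2}$ in every dimension. They identify a growing number of dual variables as an obstacle to going further. We let both $m$ and $k$ grow, and compare their estimator with all others.

In operations research, (1) describes risk aggregation under unknown dependence, where there are usually more than two risks (Embrechts et al. 2013, Doan et al. 2015). The standard rounding argument for transport plans (Altschuler et al. 2017, Lin et al. 2022) bounds the Monte Carlo error for bounded costs by $O(k\sqrt{m/n})$.

In statistics, the case $k=1$ is semi-discrete optimal transport. Upper bounds of order $\sqrt{m/n}$ are available (del Barrio et al. 2022, Hundrieser et al. 2024), but the empirical estimator need not be optimal. For $c=I(x\ne y)$ and uniform $\nu_1$, the value (1) is a total variation distance, and bias correction reduces the error to order $\sqrt{m/(n\log m)}$ when $n\ge m$ is polynomial in $m$ (Valiant and Valiant 2011, Jiao et al. 2018). Lower bounds for transport costs that are derived from total variation inherit such a logarithm (Niles-Weed and Rigollet 2022; see also Kato and Wang 2026). One might therefore expect bias correction to improve the order of the error for every cost.

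Our main result rules this out for every $k\ge2$. For nearly uniform marginals, we construct a $\{0,1\}$-valued cost for which every estimator has worst-case error at least a constant times $\sqrt{m\log k/n}$, provided $n\ge m\log k\,(\log\log 8m)^{12}$. We also show that direct Monte Carlo achieves this order for every bounded cost. To our knowledge, the closest earlier lower bound is the total variation bound above, which we improve by a factor of order $\sqrt{\log m\,\log k}$. We claim no new lower bound for $k=1$.

The proof hides a bit in $\mu$ and makes the transport problem decode it. The hiding uses polynomial secret sharing (Shamir 1979), randomized coding against a noisy observer (Wyner 1975), and concatenation (Forney 1966). Codes have been used for distribution testing lower bounds by Blais et al. (2017), and Fischer et al. (2016) construct tree formulas that are hard to test. De Loera and Onn (2006) show that three-way transportation problems can represent arbitrary linear programs. Our additional task is to build a decoder that uses only linearly many atoms, has bounded dual variables, and keeps a constant relative gap as its depth grows.

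Section 2 specifies the estimators, Section 3 proves the main result, and Section 4 treats other marginals.

## 2 ALGORITHMIC DESCRIPTION

Draw independent samples $X_1,\dots,X_n$ from $\mu$, with empirical law $\mu_n$. The direct Monte Carlo estimator $V_n=V(\mu_n)$ is the value of the linear program

$$\begin{array}{ll}\min&\sum_{l=1}^n\sum_{y\in[m]^k}c(X_l,y)\,p_{l,y}\\ \text{subject to}&\sum_y p_{l,y}=1/n\quad\text{for all } l,\\ &\sum_l\sum_{y:y_i=j}p_{l,y}=\nu_i\{j\}\quad\text{for all } i,j,\\ &p\ge0.\end{array}\tag{2}$$

A competing estimator $T$ is any function of the samples, possibly randomized. It knows $c$ and $\nu_1,\dots,\nu_k$, and its computation is unrestricted. For fixed marginals $\nu_i$, define

$$E_n=\sup_c\sup_\mu\mathbb E|V_n-V(\mu)|,\qquad R_n=\sup_c\inf_T\sup_\mu\mathbb E|T-V(\mu)|,$$

where $c$ ranges over the costs in Assumption 1 below. Clearly $R_n\le E_n\le1$.

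## 3 CONVERGENCE ANALYSIS

The first assumption is in force throughout. The second is dropped in Section 4.

**Assumption 1** The cost $c$ is Borel and takes values in $[0,1]$.

**Assumption 2** For all $i\in[k]$ and $j\in[m]$, we have $1/(2m)\le\nu_i\{j\}\le2/m$.

Put $L_m=\log\log(8m)$.

**Theorem 1** There is an absolute constant $\kappa>0$ such that, under Assumption 2, for all $k,m\ge2$ and $n\ge1$,

$$\kappa\min\left\{\sqrt{\frac{m\log k}{n}},\ L_m^{-6}\right\}\le R_n\le E_n\le5\sqrt{\frac{m\log k}{n}}.$$

In particular, $R_n$ and $E_n$ both have order $\sqrt{m\log k/n}$ when $n\ge L_m^{12}\,m\log k$.

**Remark 1** The cost in the lower bound depends only on $m$ and $k$. It is defined for $x$ in a finite set $\mathcal X$ that supports all the hard distributions. Placing $\mathcal X$ on the integers and interpolating linearly makes the cost continuous, with $d=1$.

**Remark 2** For $k=2$, the set $\mathcal X$ has $O(m)$ points. Estimating $V(\mu)$ with mean absolute error $\zeta<\kappa L_m^{-6}$ then takes $\Omega(m/\zeta^2)$ samples. This many samples also suffice, up to a constant, to learn all of $\mu$ to accuracy $\zeta$ in total variation.

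### 3.1 Proof of the Upper Bound in Theorem 1

We start by completing partial couplings. The first two results also hold for countably supported $\nu_i$.

**Lemma 1** Let $\gamma$ be a nonnegative measure of mass $1-\delta$ whose marginals are dominated by $\mu,\nu_1,\dots,\nu_k$. Then $V(\mu)\le\int c\,d\gamma+\delta$.

*Proof.* Each of the $k+1$ leftover marginals has mass $\delta$. If $\delta>0$, add their product, divided by $\delta^k$, to $\gamma$. The result is feasible, and the added cost is at most $\delta$. □

The next bound shrinks a sampled plan before repairing it, as in randomized rounding (Raghavan and Thompson 1987).

**Proposition 2** Let $Z_{ij}$ be binomial with parameters $n$ and $\nu_i\{j\}$. For every $t\ge0$,

$$E_n\le\frac1{2\sqrt n}+t+\sum_{i,j}\mathbb E\left(\frac{Z_{ij}}n-(1+t)\nu_i\{j\}\right)_+.\tag{3}$$

*Proof.* The feasible set of (2) does not depend on the samples. Changing one sample therefore changes $V_n$ by at most $1/n$, and the Efron–Stein inequality gives $\operatorname{Var}V_n\le1/(4n)$.

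The feasible set is separable in $\ell_1$, so a nearly optimal solution can be selected measurably. The mean of the resulting random coupling is feasible in (1). Hence $\mathbb EV_n\ge V(\mu)$.

For the other direction, take any $\pi$ feasible in (1), and form the empirical law of $n$ draws from $\pi$. Divide this measure by $1+t$. For each $(i,j)$ in turn, scale down the slice $\{y_i=j\}$ to mass $\nu_i\{j\}$ if it exceeds that mass. The total mass lost is at most

$$t+\sum_{i,j}\big(Z_{ij}/n-(1+t)\nu_i\{j\}\big)_+,$$

where $Z_{ij}$ counts the draws in that slice. Apply Lemma 1 to $\mu_n$, take expectations, and minimize over $\pi$. This bounds $\mathbb EV_n-V(\mu)$ by the last two terms of (3). □

*Proof of the upper bound.* Set $t=\sqrt{8m\log k/n}$. We may assume $t\le1$. Let $s=t/2$ and $p=\nu_i\{j\}$. From $u_+\le e^{su}/s$ and $e^s-1-s\le s^2$,

$$\mathbb E\big(Z_{ij}-(1+t)np\big)_+\le s^{-1}e^{np(s^2-st)}=\frac2te^{-npt^2/4}\le\frac2{tk}.$$

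The sum in (3) is thus at most $2m/(tn)=t/(4\log k)$, which gives the stated bound. □

### 3.2 Proof of the Lower Bound in Theorem 1

We first record two standard testing facts; see Ingster and Suslina (2003) for this method. Write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure. For a finite measure $\rho$ on a countable set, let $Q_n(\rho)$ be the law of independent Poisson counts with means $n\rho\{x\}$. For a prior $\Gamma$ on probability measures, let $Q_n(\Gamma)$ be the corresponding mixture.

**Lemma 3** Let $n$ be a positive integer. Suppose that $V=0$ almost surely under $\Gamma_0$, that $V\ge\Delta$ almost surely under $\Gamma_1$, and that $\|Q_n(\Gamma_0)-Q_n(\Gamma_1)\|\le1/2$. Then every estimator based on $n$ samples has worst-case mean absolute error at least $\Delta/8$.

*Proof.* Let $a_l$ be the distance between the two mixture laws of $l$ samples. It is nondecreasing in $l$. The distance in the hypothesis equals $\mathbb Ea_{\tilde n}$, where $\tilde n$ is Poisson with mean $n$. Since $\mathbb P(\tilde n\ge n)\ge1/2$, we get $a_n\le1$. The two error probabilities of the test $I(T\ge\Delta/2)$ therefore sum to at least $1/2$. Under one of the priors, $|T-V|\ge\Delta/2$ with probability at least $1/4$. □

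**Lemma 4** Let $\rho$ be a measure on a finite set. Let $\phi_1,\dots,\phi_w\ge-1$ be orthogonal in $L^2(\rho)$, with $n\int\phi_i^2\,d\rho\le\theta\log(1+w)$ for some $\theta\in(0,1]$. Then

$$\Big\|\frac1w\sum_iQ_n\big((1+\phi_i)\rho\big)-Q_n(\rho)\Big\|\le\sqrt\theta.$$

*Proof.* Under $Q_n(\rho)$, the product of the likelihood ratios for $i$ and $i'$ has mean $\exp(n\int\phi_i\phi_{i'}\,d\rho)$. The average likelihood ratio thus has variance at most $((1+w)^\theta-1)/w\le\theta$. Apply the Cauchy–Schwarz inequality. □

Next we encode a bit in the leaves of a binary tree. For $j\ge0$, set

$$q_j=8\cdot4^{\lfloor\log_2(j+1)\rfloor},\qquad K_0=1,\qquad K_{j+1}=q_jK_j.$$

Each $q_j$ is a power of two, and

$$8\le q_j\le8(j+1)^2,\qquad q_{j+1}\le4q_j,\qquad\sum_{j\ge0}\frac2{q_j}=\frac12.\tag{4}$$

Let $\mathbb F_j$ be the field with $q_j$ elements, and fix an injection $s\mapsto(s',s'')$ of $\mathbb F_{j+1}$ into $\mathbb F_j^2$. For $s\in\mathbb F_{j+1}$ and $a,t\in\mathbb F_j$, define

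$$P_{s,a}(t)=a+s't+s''t^2.$$

Fix $r\ge1$ and take a complete binary tree with $K=K_r$ leaves. Let $|v|$ be the number of leaves in the subtree rooted at $v$. A node with $|v|=K_j$ has *level* $j$ and state set $\mathbb F_j$. A node with $K_j<|v|<K_{j+1}$ has state set $\mathbb F_{j+1}\times\mathbb F_j$. A *token* is a node together with one of its states.

Consider a node of level $j+1$, and index its $q_j$ descendants of level $j$ by $t\in\mathbb F_j$. A pair $(s,a)$ prescribes the state $s$ for this node, the state $P_{s,a}(t)$ for descendant $t$, and the state $(s,a)$ for all nodes in between. For each $v$ with $K_j<|v|\le K_{j+1}$ and each pair $(s,a)$, the triple $(\tau;\tau',\tau'')$ of tokens prescribed for $v$ and its two children is a *rule at $v$*.

An assignment of states to a subtree is *valid* if it follows a rule at every internal node. The intermediate nodes force the same pair $(s,a)$ to be used all the way down to the next level. Hence the valid assignments are generated from the top down by choosing one $a$ at each node of positive level. Every token extends to a valid assignment of its subtree.

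Give the root token with state $0$ the weight $b_\tau=K$, and call it the *target*. Other root tokens have weight zero. For a token $\tau$ at a non-root node $v$, let $b_\tau$ be $|v|$ times the number of rules in which $\tau$ occurs as a child.

**Lemma 5** Two valid assignments with different root states differ on at least half of the leaves. Moreover, for an absolute constant $A$, there are at most $AK$ tokens and at most $AK$ rules, and

$$\sum_\tau b_\tau\le Ar^6K.$$

*Proof.* If $s\ne\tilde s$, then $P_{s,a}-P_{\tilde s,\tilde a}$ is a nonzero polynomial of degree at most two. Different states at a node of level $j+1$ therefore force different states at $q_j-2$ or more of its descendants of level $j$. By induction and (4), the fraction of differing leaves is at least $\prod_j(1-2/q_j)\ge1/2$.

There are fewer than $2K8^{-j}$ nodes with $|v|\ge K_j$. A node with $K_j\le|v|<K_{j+1}$ has at most $4q_j^2$ states, and a node with $K_j<|v|\le K_{j+1}$ has at most $4q_j^2$ rules. Since $\sum_jq_j^28^{-j}<\infty$, both counts are $O(K)$.

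Finally, a rule at $v$ contributes $|v|$ to the total weight, and the sizes $|v|$ sum to $K$ in each generation of the tree. Hence

$$\sum_\tau b_\tau\le K+K\sum_{j<r}4q_j^2\log_2q_j=O(r^6K).\qquad\square$$

We now turn the tree into a transport problem. Each leaf receives a small surplus of mass that records its state. A rule can absorb surplus from its two child tokens and pass it to its parent token. Using two discrete marginals forces it to absorb from both children at once. The only spare capacity is at the target.

**Proposition 6** There are absolute constants $m_0\ge2$ and $\kappa_0>0$ with the following property. For each $m\ge m_0$ and $k\ge2$, there are a finite set $\mathcal X$ and a cost $c:\mathcal X\times[m]^k\to\{0,1\}$ such that, for all marginals satisfying Assumption 2 and every real $n>0$, some priors $\Gamma_0,\Gamma_1$ on laws on $\mathcal X$ satisfy:

1. $V=0$ almost surely under $\Gamma_0$.
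2. $V\ge\kappa_0\min\{\sqrt{m\log k/n},\,L_m^{-6}\}$ almost surely under $\Gamma_1$.
3. $\|Q_n(\Gamma_0)-Q_n(\Gamma_1)\|\le1/(4m)$.

*Proof.* Let $r=1+\lceil\log_2\log_2m\rceil$ and $\alpha=1/(32+8A)$. Take $B=\lfloor\alpha m/K\rfloor$ disjoint copies of the tree, with $N=BK$ leaves in all. Since $K\le(8r^2)^r=m^{o(1)}$, we can choose $m_0$ so that $\alpha m/2\le N\le\alpha m$.

Let $\mathcal I=\{3,\dots,k\}$ if $k\ge3$, and $\mathcal I=\{1\}$ if $k=2$. In both cases $w=|\mathcal I|$ satisfies $1+w\ge\sqrt k$.

*Step 1: the cost.* We use three kinds of *labels*: the tokens, one *mark* $[u,\sigma]$ for each leaf $u$ and each $\sigma\in\mathbb F_0$, and a blank $*$. Define a map $\lambda$ from $[m]$ to the labels by giving one atom to each mark, $1+\lfloor b_\tau r^{-6}\rfloor$ atoms to each token $\tau$, and all other atoms to the blank. By Lemma 5, the nonblank labels use at most

$$(8+2A)N\le m/4\tag{5}$$

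atoms. A *pattern* is a $k$-tuple of labels, and we apply $\lambda$ to $y\in[m]^k$ coordinatewise.

Each $x\in\mathcal X$ has a *home pattern* $z(x)$ and possibly some *alternatives*. There are three kinds of points.

- **Source points** $(u,\sigma,S)$, for each mark $[u,\sigma]$ and each $S\subseteq\mathcal I$. The home pattern has $[u,\sigma]$ in the coordinates in $S$, and blanks elsewhere. There is one alternative for each $i\in S$: make coordinate $i$ blank, and then put the leaf token $(u,\sigma)$ in coordinates 1 and 2.
- **Rule points**, two for each rule $(\tau;\tau',\tau'')$. Their home patterns are $(\tau',\tau'',*,\dots,*)$ and $(\tau'',\tau',*,\dots,*)$. Each has the single alternative $(\tau,\tau,*,\dots,*)$.
- **Filler points** $(\tau,S)$, for each nonblank label $\tau$ and each $S\subseteq[k]$. The home pattern has $\tau$ in the coordinates in $S$, and blanks elsewhere. There are no alternatives.

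Set $c(x,y)=0$ if $\lambda(y)$ is the home pattern or an alternative of $x$, and $c(x,y)=1$ otherwise.

*Step 2: a reference law.* Put

$$\eta=\min\left\{2^{-14}\sqrt{m\log k/n},\ r^{-6}\right\},\qquad\varepsilon=\frac\eta{2m},$$

and let $\bar\nu_i$ be the image of $\nu_i$ under $\lambda$. We construct a probability measure $\mu^\circ$ such that, for every $i$ and every nonblank label $\tau$,

$$\mu^\circ\{x:z_i(x)=\tau\}=\bar\nu_i\{\tau\}-K\varepsilon\,I(i\le2\text{ and }\tau\text{ is a target}).\tag{6}$$

Give each source point mass $2^{-w}/m$. Give each of the two points of a rule at $v$ mass $\varepsilon|v|/2$. Let $e_i(\tau)$ be the mass that the fillers must still supply in (6).

These amounts are nonnegative. For a mark, the sources supply at most $1/(2m)$, which is at most $\bar\nu_i\{\tau\}$. For a token, the mass supplied by rule points plus the amount subtracted in (6) is at most $\varepsilon b_\tau$, whereas $\bar\nu_i\{\tau\}\ge b_\tau r^{-6}/(2m)\ge\varepsilon b_\tau$.

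For nonempty $S$, give the filler $(\tau,S)$ mass equal to the length of

$$\big\{t>0:\{i:e_i(\tau)>t\}=S\big\}.$$

This supplies exactly $e_i(\tau)$ in coordinate $i$, using total mass $\max_ie_i(\tau)$. By Assumption 2 and (5), all these fillers together have mass at most $1/2$. The source and rule points have mass at most $8N/m+\varepsilon Ar^6N\le1/4$. Put the remaining probability on a filler with $S=\emptyset$.

*Step 3: the priors.* Under $\Gamma_g$, for $g\in\{0,1\}$, give every root the state $g\in\mathbb F_r$. Generate valid assignments with all choices of $a$ independent and uniform. Let $\omega_u$ be the resulting state of leaf $u$, and independently choose $i_u$ uniformly from $\mathcal I$ for each leaf.

Let $\phi_{u,\sigma,i}$ equal $\eta$ at the source points $(u,\sigma,S)$ with $i\in S$, equal $-\eta$ at those with $i\notin S$, and vanish elsewhere. Define the probability measure

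$$\mu=\Big(1+\sum_u\phi_{u,\omega_u,i_u}\Big)\mu^\circ.$$

Suppose that every point takes its home pattern. Among nonblank labels, the marginals then differ from the $\bar\nu_i$ in exactly two ways:

- For each leaf $u$, the mark $[u,\omega_u]$ has surplus $\varepsilon$ in coordinate $i_u$.
- Each target has deficit $K\varepsilon$ in each of coordinates 1 and 2.

*Step 4: the value under $\Gamma_0$.* Start from the home patterns. For each leaf $u$, the source points $(u,\omega_u,S)$ with $i_u\in S$ have mass $(1+\eta)/(2m)\ge\varepsilon$. Move mass $\varepsilon$ of them to the alternative indexed by $i_u$. This clears the surplus of the mark, and gives the token $(u,\omega_u)$ surplus $\varepsilon$ in coordinates 1 and 2.

Now work up each tree. At an internal node $v$, move both points of the rule used at $v$ to their alternative. In each of coordinates 1 and 2, this removes the surplus $\varepsilon|v|/2$ of each child token and gives the parent token surplus $\varepsilon|v|$. At the root, the surplus $K\varepsilon$ fills the deficit of the target.

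All nonblank labels now have the correct masses, and hence so does the blank. Drawing each $Y_i$ from $\nu_i$ conditionally on its label gives a feasible coupling of cost zero.

*Step 5: the value under $\Gamma_1$.* We exhibit a dual solution. For a token $\tau$ at $v$, consider the valid assignments of the subtree of $v$ that extend $\tau$. Let $\beta(\tau)$ be the largest fraction of the leaves of that subtree on which such an assignment agrees with $\omega$. Then $0\le\beta\le1$, and

$$\beta(u,\sigma)=I(\sigma=\omega_u),\qquad2\beta(\tau)\ge\beta(\tau')+\beta(\tau'')\tag{7}$$

for every leaf token $(u,\sigma)$ and every rule $(\tau;\tau',\tau'')$. The inequality follows by joining optimal assignments for the two children. Since the true root states are $1$, Lemma 5 gives $\beta\le1/2$ at every target.

Define $\beta_i(\tau)=\beta(\tau)$ for tokens $\tau$ when $i\le2$, and $\beta_{i_u}([u,\omega_u])=2$ for each leaf $u$. Set all other values of the $\beta_i$ to zero, and write $\Phi(z)=\sum_i\beta_i(z_i)\ge0$.

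Every home pattern has $\Phi\le2$, because it contains either only tokens and blanks, or only copies of a single mark and blanks. By (7), passing from a home pattern to an alternative never decreases $\Phi$. Consequently

$$2c(x,y)\ge\Phi(z(x))-\Phi(\lambda(y))\qquad\text{for all }x,y.$$

Integrate this against any feasible coupling, and use the surpluses and deficits from Step 3. We obtain

$$2V(\mu)\ge2N\varepsilon-2K\varepsilon\sum_{\text{targets }\tau}\beta(\tau)\ge N\varepsilon.$$

Thus $V(\mu)\ge\alpha\eta/8$. Since $r=O(L_m)$, property 2 follows.

*Step 6: the samples do not reveal the root state.* The Poisson counts at rule and filler points have the same law under both priors, and are independent of the source counts. It suffices to compare the source counts.

Let $Q^j_s$ be the law of the source counts below a node of level $j$, given that this node has state $s$. Let $\bar Q^j$ be the average over $s\in\mathbb F_j$, and put

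$$\delta_j=\max_s\|Q_s^j-\bar Q^j\|.$$

For fixed $u$ and $\sigma$, the functions $\phi_{u,\sigma,i}$, $i\in\mathcal I$, are orthogonal in $L^2(\mu^\circ)$, and

$$n\int\phi_{u,\sigma,i}^2\,d\mu^\circ=\frac{n\eta^2}m\le2^{-26}\log(1+w).$$

By Lemma 4, every $Q_\sigma^0$ is within $2^{-13}$ of the same unperturbed law. Hence $\delta_0\le2^{-12}$.

Write $D_s=Q^j_s-\bar Q^j$ for $s\in\mathbb F_j$, so that $\sum_sD_s=0$. By conditional independence of the subtrees, for $s\in\mathbb F_{j+1}$,

$$Q_s^{j+1}=\frac1{q_j}\sum_{a\in\mathbb F_j}\ \bigotimes_{t\in\mathbb F_j}\big(\bar Q^j+D_{P_{s,a}(t)}\big).$$

Expand the product. Each term with exactly one factor $D$ vanishes on averaging, because $a\mapsto P_{s,a}(t)$ is a bijection. If $q_j\delta_j\le1$, it follows that

$$\big\|Q_s^{j+1}-(\bar Q^j)^{\otimes q_j}\big\|\le(1+\delta_j)^{q_j}-1-q_j\delta_j\le(q_j\delta_j)^2.$$

The average $\bar Q^{j+1}$ obeys the same bound, so $\delta_{j+1}\le2(q_j\delta_j)^2$.

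Set $\xi_j=32q_j^2\delta_j$. Then $\xi_0\le1/2$. Whenever $\xi_j\le1/2$, we have $q_j\delta_j\le1$, and (4) gives $\xi_{j+1}\le\xi_j^2$. Therefore $\xi_r\le2^{-2^r}\le m^{-2}$. The $B\le m$ trees are independent, so

$$\|Q_n(\Gamma_0)-Q_n(\Gamma_1)\|\le B\|Q^r_0-Q^r_1\|\le2m\delta_r\le\frac1{4m}.\qquad\square$$

*Proof of the lower bound in Theorem 1.* For $m\ge m_0$, combine Proposition 6 with Lemma 3.

For $2\le m<m_0$, take $\mathcal X=\{0,1\}^k$. Set $c(x,y)=0$ if $x_i=I(y_i=1)$ for all $i$, and $c(x,y)=1$ otherwise. Let $p_i=\nu_i\{1\}$, so that $\min\{p_i,1-p_i\}\ge1/(2m)$. The product $\rho$ of the Bernoulli$(p_i)$ laws has $V(\rho)=0$. Put

$$\varepsilon=\frac1{4m}\min\left\{1,\sqrt{m\log k/n}\right\},\qquad\phi_i(x)=\frac{\varepsilon(x_i-p_i)}{p_i(1-p_i)}.$$

Under $(1+\phi_i)\rho$, coordinate $i$ has mean $p_i+\varepsilon$, so the value is at least $\varepsilon$. The $\phi_i$ are orthogonal and at least $-1$, and

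$$n\int\phi_i^2\,d\rho\le4mn\varepsilon^2\le\tfrac14\log k.$$

Choose $i$ uniformly. Lemmas 4 and 3 give $R_n\ge\varepsilon/8$, which suffices because $m<m_0$. □

## 4 ADDITIONAL DISCUSSION AND EXTENSIONS

Rare outcomes, such as defaults in a credit portfolio, violate Assumption 2. In the worst case they change the factor $\log k$ to $k$, and direct Monte Carlo remains optimal in the corresponding range of $n$.

**Theorem 2** Let $k,m\ge2$. For all marginals on $[m]$, we have $E_n\le2\sqrt{km/n}$. For some marginals on $[m]$ and all $n\ge1$,

$$R_n\ge\kappa_1\min\left\{\sqrt{km/n},\ L_{km}^{-6}\right\},$$

where $\kappa_1>0$ is an absolute constant.

*Proof.* Since $(u-a)_+\le u^2/(4a)$ for $a>0$, each summand in (3) is at most $1/(4tn)$. Taking $t=\frac12\sqrt{km/n}$ gives the upper bound.

Let $h=\lfloor k/2\rfloor$ and $M=h(m-1)$, so that $km/6\le M\le km$. If $M=1$, Theorem 1 already gives the lower bound. Otherwise, let $c'$ be the hard cost for two uniform marginals on the $M$-point set $[h]\times[m-1]$, and let $V'$ be its value.

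Encode $(i,j)$ as the vector in $[m]^h$ with entry $j$ in position $i$ and entry $m$ elsewhere. Give every marginal mass $1/M$ at each $j<m$, and the remaining mass at $m$. If the first two blocks of $h$ coordinates of $y$ are both encodings, let $c(x,y)$ be $c'$ at the decoded values. Otherwise let $c(x,y)=1$.

Encoding a coupling shows that $V\le V'$. Conversely, take any coupling for the new problem. Its decodable part has marginals dominated by those of the old problem, and all its other mass pays cost one. Lemma 1 gives $V'\le V$. Now apply Theorem 1 to $V'$. □

Finite support can also be relaxed. Conditions on sums of square roots of the masses are familiar from limit theorems for empirical transport costs (Tameling et al. 2019). With two identical discrete marginals, such a condition is necessary for any estimator to attain the rate $n^{-1/2}$ uniformly.

**Theorem 3** Let $k=2$ and $\nu_1=\nu_2=\nu$, where $\nu$ has finite or countable support. Put $H=\sum_j\sqrt{\nu\{j\}}\in[1,\infty]$. For an absolute constant $\kappa_2>0$,

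$$\kappa_2H\le\liminf_{n\to\infty}\sqrt n\,R_n\le\sup_n\sqrt n\,E_n\le2H.$$

If $H=\infty$, there is a single bounded cost for which no estimator has error $O(n^{-1/2})$ uniformly over $\mu$.

*Proof.* For the upper bound, take $t=0$ in (3). Each summand is at most $\frac12\sqrt{\nu\{j\}/n}$.

For $l\ge1$, let $J_l=\{j:2^{-l}<\nu\{j\}\le2^{1-l}\}$, with cardinality $m_l$ and mass $W_l$. Call $l$ *large* if $m_l\ge\max\{m_0,l^2\}$. The other indices contribute at most an absolute constant $C$ to $H$. For large $l$, the conditional law of $\nu$ on $J_l$ satisfies Assumption 2. Apply Proposition 6 to it with $nW_l$ in place of $n$. This gives a set $\mathcal X_l$, a cost $c_l$ that does not depend on $n$, and two priors.

Take the disjoint union of the sets $\mathcal X_l$ and one extra point, at which the cost is always zero. For $x\in\mathcal X_l$, use $c_l$ when $y\in J_l^2$, and cost one otherwise. Give $\mathcal X_l$ mass $W_l$, and give the extra point the remaining mass. Draw the conditional laws on the $\mathcal X_l$ independently, either all from their first priors or all from their second priors.

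In the first case $V=0$. In the second case, Lemma 1 applied within each block gives

$$V\ge\Delta_n:=\kappa_0\sum_{l\text{ large}}W_l\min\left\{\sqrt{\frac{m_l\log2}{nW_l}},\ L_{m_l}^{-6}\right\}.$$

The two Poisson mixtures are at distance at most $\sum_l1/(4l^2)<1/2$. Lemma 3 therefore gives error at least $\Delta_n/8$ for this cost. By monotone convergence and the Cauchy–Schwarz inequality,

$$\lim_n\sqrt n\,\Delta_n=\kappa_0\sqrt{\log2}\sum_{l\text{ large}}\sqrt{m_lW_l}\ge\kappa_0\sqrt{\log2}\,(H-C).$$

This proves the claims when $H\ge2C$. When $H<2C$, use a cost that depends only on $x$, together with the classical lower bound of order $n^{-1/2}$ for estimating a Bernoulli mean. □

Three limitations should be noted. First, the lower bounds concern specially designed costs, and particular costs may admit better estimators. Second, when $n<L_m^{12}\,m\log k$, Theorem 1 determines $R_n$ only up to a factor $O(L_m^6)$. This restriction arises because the rule points must fit within total probability one. Third, the construction needs $k\ge2$. With one discrete marginal, an alternative moves mass from one label to one other label, so it cannot impose the three-token inequality in (7).
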